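\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}

\title{A Short Proof for Projection-Free Variance Reduction in\\ Stochastic Multi-Level Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Jiang et al.\ (2024) states that their projection-free method PMVR reaches a Frank-Wolfe gap of $\epsilon$ on a multi-level composition in $O(\epsilon^{-3})$ iterations with a constant batch size. Its proof controls the estimators through five interlocking lemmas. We derive the theorem from one closure property: if a sequence moves slowly and stays near its target, then so does a STORM estimator computed along it. This property treats the inner values and the gradient alike, needs no absorption argument, and removes the large initial batch. The guarantees for large batches, gradient mapping and convex objectives then follow by single-level arguments. The original proof tacitly treats Jacobian noise as independent of function-value noise. We state this condition explicitly, and show that the theorem is false if it is dropped.
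\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\min_{x\in\X}\ F(x)=f_K\circ\cdots\circ f_1(x),
\end{equation}
where $\X$ is compact and convex. A stochastic first-order oracle (SFO) supplies unbiased samples of the value and the Jacobian of each $f_i$, and a linear minimization oracle (LMO) minimizes linear functions over $\X$. For non-convex $F$, a point is judged by its Frank-Wolfe gap or its gradient mapping,
\[
\F(x)=\max_{z\in\X}\langle \nabla F(x),x-z\rangle,\qquad
\G(x)=\beta^2\big\|x-\Pi_\X\big(x-\nabla F(x)/\beta\big)\big\|^2,
\]
where $\beta>0$ and $\Pi_\X$ is the Euclidean projection. For convex $F$, one uses the optimal gap $F(x)-F_\star$, with $F_\star=\min_\X F$.

The PMVR method of \citet{J24} feeds a Frank-Wolfe step with a chain of STORM estimators \citep{CO19}, one for each inner value and one for the gradient. Their main result, Theorem~1, is that $O(\epsilon^{-3})$ iterations with a constant batch size give $\E[\F]\le\epsilon$. Nearly all of the proof goes into bounding the gradient error. The errors of the estimators are bounded by their increments, and the increments by the errors. Both are summed over levels and iterations, and the resulting loop is closed by an absorption argument.

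This loop can be avoided, since each estimator needs only two facts about its input and passes the same two facts to its output. Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem and its large-batch version (Theorems~\ref{thm:fw} and~\ref{thm:fwl}) from one lemma about one estimator. The whole proof is Appendix~\ref{app:fw}, and it quotes no outside result. It also allows a single sample in the first iteration.
\item We show that the $K$-level gradient error is dominated, at every iteration, by the single-level STORM recursion. The other six theorems of \citet{J24} follow from this bound (Theorems~\ref{thm:gm}--\ref{thm:sc}).
\item We identify an independence condition that the original proof uses without stating it (Assumption~\ref{a:ind}). Without it, the main theorem fails for every fixed batch size (Proposition~\ref{prop}).
\end{enumerate}
Table~\ref{tab} sets the two proofs side by side.

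\begin{table}[t]
\caption{Ingredients of the two proofs of the main theorem.}\label{tab}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Ingredient & \citet{J24} & This paper\\
\midrule
Passing errors through the levels & their Lemma 1 & Lemma~\ref{lem:track}\\
Recursion for the gradient estimator & their Lemma 2 & the same lemma\\
Recursion for the value estimators & their Lemma 3 & the same lemma\\
Increments of the value estimators & their Lemma 4 & the same lemma\\
Absorbing the feedback & their Lemma 5 & not needed\\
Expansions of the Jacobian product & three & one\\
\midrule
Gradient error is bounded & on average over time & at every iteration\\
Initial batch size & $O(\epsilon^{-1})$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Related Work}
We recall the work closest to ours and indicate which ideas we borrow.

\subsection{Stochastic Multi-Level Compositional Optimization}
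\citet{Y19} obtained rates whose exponent depends on $K$, and \citet{B22} and \citet{C21} gave rates with a level-independent exponent. \citet{ZX21} reached $O(\epsilon^{-3})$ with nested SPIDER estimators and large batches. The idea of passing a bound on increments from each level to the next appears in their analysis. \citet{J22} obtained the same rate with STORM and constant batches. \citet{G24}, like \citet{J24}, applied STORM to the whole product of Jacobians.

The extended version \citep{J26a} of the PMVR paper restates the main theorem with the same estimators, and adds parameter-free and finite-sum variants. Our comparison of proofs refers to the conference version. The argument nearest to ours is in \citet[Lemmas 3.4--3.6 and 4.1--4.3]{J26b}, on momentum methods with rate $O(\epsilon^{-4})$. There, time-averaged errors and increments of the inner values are bounded together, level by level, and the gradient estimator has a lemma of its own. We also pair errors with increments. The difference is that our invariant holds at each iteration, measures the distance to the exact composition, and covers the gradient estimator too.

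\subsection{Stochastic Projection-Free Algorithms}
For the classical analysis of the Frank-Wolfe method, see \citet{Ja13}. The non-convex descent inequality that we use is standard \citep{L16,R16}. For one level, $O(\epsilon^{-3})$ samples suffice with large batches \citep{Yu19} or with one sample per step \citep{Z20}. \citet{X22} treated several levels under the gradient mapping criterion, and \citet{CF26} treated a deterministic, non-smooth outer function. To dispense with the initial batch, we take square roots before averaging over time, as \citet{CM20} do for normalized momentum.

\section{The Proposed Analysis}
We list the assumptions, recall the method, and state the results for each of the three criteria. The proofs are in the appendices.

\subsection{Assumptions}
Let $f_i:\R^{d_{i-1}}\to\R^{d_i}$ with $d_K=1$, and let $\nabla f_i\in\R^{d_{i-1}\times d_i}$ be the transposed Jacobian. We use the Euclidean norm for vectors and the operator norm for matrices, so assumptions made in the Frobenius norm imply ours. For a random vector or matrix $Z$, write
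\[
\|Z\|_2=(\E\|Z\|^2)^{1/2}.
\]
The first five assumptions are those of \citet{J24}. They are imposed for all $i,y,y'$.

\begin{ass}[Constrained set]\label{a:first}
$\X$ is closed and convex, and has diameter at most $D$.
\end{ass}
\begin{ass}[Smoothness and Lipschitz continuity]
$f_i$ is $L_f$-Lipschitz and $\nabla f_i$ is $L_J$-Lipschitz.
\end{ass}
\begin{ass}[Bounded variance]
The samples $f_i(y;\xi)$ and $\nabla f_i(y;\zeta)$ are unbiased, and
\[
\|f_i(y;\xi)-f_i(y)\|_2\le\sigma,\qquad \|\nabla f_i(y;\zeta)-\nabla f_i(y)\|_2\le\sigma_J .
\]
Samples for different levels, iterations or positions in a batch are mutually independent.
\end{ass}
\begin{ass}[Average smoothness]
\[
\|f_i(y;\xi)-f_i(y';\xi)\|_2\le\LL_f\|y-y'\|,\qquad
\|\nabla f_i(y;\zeta)-\nabla f_i(y';\zeta)\|_2\le\LL_J\|y-y'\|.
\]
\end{ass}
\begin{ass}[Initial gap]\label{a:last}
The starting point $x_1\in\X$ satisfies $F(x_1)-F_\star\le\Delta_F$.
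\end{ass}
\begin{ass}[Independent Jacobian samples]\label{a:ind}
The Jacobian samples $\zeta$ are independent of the value samples $\xi$.
\end{ass}

\noindent\textbf{Remark:} Assumption~\ref{a:ind} does not restrict the class of problems, because two oracle calls in place of one enforce it. A condition of this kind appears in \citet{B22}. \citet{J24} write one symbol for both samples, but the proof of their Lemma~2 takes the product of sampled Jacobians to be unbiased at the \emph{updated} inner estimates. Assumption~\ref{a:ind} is what justifies that step.

\medskip
All theorems below are under Assumptions~\ref{a:first}--\ref{a:ind}, with $0<\epsilon\le1$. We set
\[
L=\max\{1,\sigma,\LL_f,\LL_J,L_f+\sigma_J\},\qquad L_F=KL^{2K-1},\qquad C=4^KL_F .
\]
Hidden constants depend on $K$, $L$, $D$, $\Delta_F$, and in Section~\ref{sec:gm} on $\beta$. As in the original analysis, they can be exponential in $K$.

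\subsection{Results for Frank-Wolfe Gap}
Let $h(\cdot;\xi)$ be a random map with mean $h(\cdot)$, and let $(y_t)$ be a random sequence. The \emph{STORM estimator of $h$ along $(y_t)$} is given by $w_1=\frac1{B_0}\sum_{j=1}^{B_0}h(y_1;\xi_1^j)$ and
\begin{equation}\label{storm}
w_t=(1-\alpha)w_{t-1}+\frac1{B_1}\sum_{j=1}^{B_1}\Big[h(y_t;\xi_t^j)-(1-\alpha)h(y_{t-1};\xi_t^j)\Big],\qquad t\ge2.
\end{equation}
The samples of step $t$ are required to be \emph{fresh}: they are i.i.d.\ and independent of $(y_t,y_{t-1},w_{t-1})$, or of $y_1$ when $t=1$.

For a stacked vector $U=(u^0,\dots,u^{K-1})$ and $\zeta=(\zeta^1,\dots,\zeta^K)$, define
\[
g(U;\zeta)=\nabla f_1(u^0;\zeta^1)\,\nabla f_2(u^1;\zeta^2)\cdots\nabla f_K(u^{K-1};\zeta^K)\in\R^{d_0}.
\]
In this notation, iteration $t=1,\dots,T$ of PMVR has three steps.
\begin{enumerate}
\item Put $u_t^0=x_t$. For $i=1,\dots,K$, compute $u_t^i$, the STORM estimator of $f_i$ along $(u_t^{i-1})$.
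\item Compute $v_t$, the STORM estimator of $g$ along $U_t=(u_t^0,\dots,u_t^{K-1})$.
\item Take $z_t\in\arg\min_{z\in\X}\langle v_t,z\rangle$ and put $x_{t+1}=x_t+\eta(z_t-x_t)$.
\end{enumerate}
The output is $(x_\tau,u_\tau,v_\tau)$, where $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run. Throughout, $0<\alpha\le1/2$ and $0<\eta\le1$.

\begin{theorem}\label{thm:fw}
For all $B_0,B_1,T\ge1$, PMVR satisfies
\begin{equation}\label{main}
\E[\F(x_\tau)]\le\frac{\Delta_F}{\eta T}+\frac{\eta L_FD^2}{2}
+CD\left(\frac{2}{\alpha T\sqrt{B_0}}+\frac{\alpha+\eta D}{\sqrt{\alpha B_1}}\right).
\end{equation}
In particular, for any batch sizes, including $B_0=B_1=1$, a choice $\eta=\alpha=\Theta(\epsilon^2)$ gives $\E[\F(x_\tau)]\le\epsilon$ with $T=O(\epsilon^{-3})$.
\end{theorem}

\begin{theorem}[Large batch]\label{thm:fwl}
For any $B_0\ge1$, a choice $B_1=\Theta(\epsilon^{-1})$ and $\eta=\alpha=\Theta(\epsilon)$ gives $\E[\F(x_\tau)]\le\epsilon$ with $T=O(\epsilon^{-2})$.
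\end{theorem}

\noindent\textbf{Remark:} These are Theorems~1 and~2 of \citet{J24}, whose proof takes $B_0$ of order $\epsilon^{-1}$. Both settings use $O(\epsilon^{-3})$ SFO calls. They use $O(\epsilon^{-3})$ and $O(\epsilon^{-2})$ LMO calls, respectively.

\medskip
The next result shows that no proof of Theorem~\ref{thm:fw} can rest on Assumptions~\ref{a:first}--\ref{a:last} alone.

\begin{prop}\label{prop}
There is an instance with $K=2$ that satisfies Assumptions~\ref{a:first}--\ref{a:last} and has the following property. Run PMVR with shared samples $\zeta=\xi$, any fixed $B_1$, any $B_0=B_0(\epsilon)$, $\eta,\alpha=\Theta(\epsilon^2)$ and $T=\Theta(\epsilon^{-3})$. Then
\[
\liminf_{\epsilon\to0}\ \E[\F(x_\tau)]\ge\frac1{B_1+1}.
\]
\end{prop}

\noindent\textbf{Remark:} With shared samples, $u_t^1$ is correlated with the sampled Jacobian of $f_1$. This adds a bias of order $\alpha/B_1$ to $v_t$ in every step, and $v_t$ remembers about $1/\alpha$ steps. We make no claim about shared samples with growing batch sizes.

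\subsection{Results for Gradient Mapping}\label{sec:gm}
The variant PMVR-v2 obtains $z_t$ by running $N$ Frank-Wolfe steps from $x_t$ on the quadratic
\[
q_t(z)=\langle v_t,z-x_t\rangle+\tfrac\beta2\|z-x_t\|^2,\qquad z\in\X.
\]
We take the usual inner step sizes $2/(n+1)$ for $n=1,\dots,N$.

\begin{theorem}\label{thm:gm}
PMVR-v2 attains $\E[\G(x_\tau)]\le\epsilon$ with $N=\Theta(\epsilon^{-1})$, $B_0=\Theta(\epsilon^{-1/2})$, and either
\begin{enumerate}
\item[(i)] $B_1=1$, $\alpha=\Theta(\epsilon)$, $\eta=\Theta(\sqrt\epsilon)$, $T=O(\epsilon^{-3/2})$; or
\item[(ii)] $B_1=\Theta(\epsilon^{-1/2})$, $\alpha=\Theta(\sqrt\epsilon)$, $\eta=\Theta(1)$, $T=O(\epsilon^{-1})$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} This recovers Theorems~3 and~4 of \citet{J24}, with $O(\epsilon^{-3/2})$ SFO calls in each case.

\subsection{Results for Optimal Gap}
The stage-wise method runs $S$ stages. The first is initialized with a batch of size $B_0$, and each later one takes the output of its predecessor as $(x_1,u_1,v_1)$. Stage $s$ has batch size $B_1^s$ and output point $x^s$. We take
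\[
\epsilon_s=2^{-s},\qquad \eta_s=\alpha_s,\qquad T_s=\lceil8/\alpha_s\rceil .
\]

\begin{theorem}\label{thm:cvx}
Let $F$ be convex on $\X$, and let $(\alpha_s,B_1^s)$ be $(\epsilon_s^2,1)$ or $(\epsilon_s,\epsilon_s^{-1})$. For any $B_0\ge1$, stage-wise PMVR gives $\E[F(x^S)]-F_\star\le\epsilon$ with $S=\log_2(1/\epsilon)+O(1)$.
\end{theorem}

\begin{theorem}\label{thm:sc}
Let $F$ be $\lambda$-strongly convex on $\X$, and put $\kappa=\lambda/(4L_F)$. Let $(\alpha_s,B_1^s)$ be $(\kappa\epsilon_s,1)$ or $(\kappa,\epsilon_s^{-1})$. With $\beta=\lambda/2$, $B_0=\lceil1/\kappa\rceil$ and $N\ge\lambda/\epsilon_s$ in stage $s$, stage-wise PMVR-v2 gives $\E[F(x^S)]-F_\star\le\epsilon$ with $S=\log_2(1/\epsilon)+O(1)$.
\end{theorem}

\noindent\textbf{Remark:} These recover Theorems~5--8 of \citet{J24}. The convex case takes $O(\epsilon^{-2})$ SFO calls, in $O(\epsilon^{-2})$ or $O(\epsilon^{-1})$ iterations. The strongly convex case takes $O(\lambda^{-1}\epsilon^{-1})$ SFO calls.

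\section{Conclusion}
A STORM estimator inherits slow motion and accuracy from its input. Applying this fact $K$ times reduces the analysis of PMVR to that of a single-level method, under all three criteria. Each application needs samples that are independent of the input, and the main theorem can fail when they are not.

\begin{thebibliography}{99}
\bibitem[Balasubramanian et al.(2022)]{B22} K.~Balasubramanian, S.~Ghadimi, and A.~Nguyen. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. \emph{SIAM J.\ Optim.}, 32(2), 2022.
\bibitem[Chayti and Fakhouri(2026)]{CF26} E.~M. Chayti and M.~Fakhouri. Stochastic compositional optimization via hybrid momentum Frank--Wolfe. arXiv:2605.15350, 2026.
\bibitem[Chen et al.(2021)]{C21} T.~Chen, Y.~Sun, and W.~Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. \emph{IEEE Trans.\ Signal Process.}, 69, 2021.
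\bibitem[Cutkosky and Mehta(2020)]{CM20} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.
\bibitem[Cutkosky and Orabona(2019)]{CO19} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.
\bibitem[Gao(2024)]{G24} H.~Gao. Decentralized multi-level compositional optimization algorithms with level-independent convergence rate. In \emph{AISTATS}, 2024.
\bibitem[Jaggi(2013)]{Ja13} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem[Jiang et al.(2022)]{J22} W.~Jiang, B.~Wang, Y.~Wang, L.~Zhang, and T.~Yang. Optimal algorithms for stochastic multi-level compositional optimization. In \emph{ICML}, 2022.
\bibitem[Jiang et al.(2024)]{J24} W.~Jiang, S.~Yang, W.~Yang, Y.~Wang, Y.~Wan, and L.~Zhang. Projection-free variance reduction methods for stochastic constrained multi-level compositional optimization. In \emph{ICML}, 2024. arXiv:2406.03787.
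\bibitem[Jiang et al.(2026a)]{J26a} W.~Jiang, S.~Yang, W.~Yang, Y.~Wang, Y.~Wan, Z.~Li, and L.~Zhang. Projection-free multi-level algorithms for stochastic constrained compositional optimization. arXiv:2609.15679, 2026.
\bibitem[Jiang et al.(2026b)]{J26b} W.~Jiang, R.~Yan, S.~Yang, Y.~Wan, L.~Zhang, and Z.~Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
\bibitem[Lacoste-Julien(2016)]{L16} S.~Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
\bibitem[Reddi et al.(2016)]{R16} S.~J. Reddi, S.~Sra, B.~P\'oczos, and A.~Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. In \emph{Allerton}, 2016.
\bibitem[Xiao et al.(2022)]{X22} T.~Xiao, K.~Balasubramanian, and S.~Ghadimi. A projection-free algorithm for constrained stochastic multi-level composition optimization. In \emph{NeurIPS}, 2022.
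\bibitem[Yang et al.(2019)]{Y19} S.~Yang, M.~Wang, and E.~X. Fang. Multilevel stochastic gradient methods for nested composition optimization. \emph{SIAM J.\ Optim.}, 29(1), 2019.
\bibitem[Yurtsever et al.(2019)]{Yu19} A.~Yurtsever, S.~Sra, and V.~Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. In \emph{ICML}, 2019.
\bibitem[Zhang and Xiao(2021)]{ZX21} J.~Zhang and L.~Xiao. Multilevel composite stochastic optimization via nested variance reduction. \emph{SIAM J.\ Optim.}, 31(2), 2021.
\bibitem[Zhang et al.(2020)]{Z20} M.~Zhang, Z.~Shen, A.~Mokhtari, H.~Hassani, and A.~Karbasi. One sample stochastic Frank-Wolfe. In \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix
\section{Proof of Frank-Wolfe Gap (Theorems~\ref{thm:fw} and~\ref{thm:fwl})}\label{app:fw}
We measure all errors against the single-level STORM recursion
\begin{equation}\label{rho}
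\rho_1^2=\frac1{B_0},\qquad
\rho_t^2=(1-\alpha)\rho_{t-1}^2+\frac{\alpha^2+\|x_t-x_{t-1}\|_2^2}{B_1},
\end{equation}
and all increments against $m_t=\big(\alpha^2+\|x_t-x_{t-1}\|_2^2+\alpha^2\rho_{t-1}^2\big)^{1/2}$. Both $\rho_t$ and $m_t$ are positive deterministic numbers. Since $(1-\alpha)^2+\alpha^2\le1-\alpha$ for $\alpha\le1/2$, we have
\begin{equation}\label{key}
(1-\alpha)^2\rho_{t-1}^2+m_t^2/B_1\le\rho_t^2 .
\end{equation}

\begin{definition}
Let $c,M\ge1$. A random sequence $(y_t)$ \emph{$c$-tracks} a random sequence $(\bar y_t)$ if
\[
\|y_t-\bar y_t\|_2\le c\rho_t\quad(t\ge1),\qquad \|y_t-y_{t-1}\|_2\le c\,m_t\quad(t\ge2).
\]
A random map $h(\cdot;\xi)$ between Euclidean spaces, with mean $h(\cdot)$, is \emph{$M$-regular} if for all $y,y'$,
\[
\|h(y;\xi)-h(y)\|_2\le M,\qquad \|h(y;\xi)-h(y';\xi)\|_2\le M\|y-y'\| .
\]
\end{definition}
By Jensen's inequality, the mean of an $M$-regular map is $M$-Lipschitz.

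\begin{lemma}[STORM preserves tracking]\label{lem:track}
If $h$ is $M$-regular and $(y_t)$ $c$-tracks $(\bar y_t)$, then the STORM estimator $(w_t)$ of $h$ along $(y_t)$ $4Mc$-tracks $(h(\bar y_t))$.
\end{lemma}
\begin{proof}
Put $e_t=w_t-h(y_t)$. For $t\ge2$, let $d_t$ be the average over $j$ of
\[
d_t^j=\big[h(y_t;\xi_t^j)-h(y_{t-1};\xi_t^j)\big]+\alpha\big[h(y_{t-1};\xi_t^j)-h(y_{t-1})\big].
\]
Given $(y_t,y_{t-1},w_{t-1})$, the $d_t^j$ are i.i.d.\ with mean $\mu_t=h(y_t)-h(y_{t-1})$. Regularity gives $\|d_t^j\|_2\le Mc\,m_t+\alpha M\le2Mc\,m_t$. The update~\eqref{storm} can be written in either of the forms
\[
w_t-w_{t-1}=d_t-\alpha e_{t-1},\qquad e_t=(1-\alpha)e_{t-1}+(d_t-\mu_t).
\]
In the second form, $d_t-\mu_t$ is an average of $B_1$ conditionally independent, centered terms. Therefore
\[
\|e_t\|_2^2\le(1-\alpha)^2\|e_{t-1}\|_2^2+(2Mc)^2m_t^2/B_1 .
\]
Since $\|e_1\|_2\le M/\sqrt{B_0}\le2Mc\rho_1$, induction with~\eqref{key} gives
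\begin{equation}\label{err}
\|e_t\|_2\le2Mc\rho_t\qquad(t\ge1).
\end{equation}
The two tracking bounds follow:
\begin{align*}
\|w_t-h(\bar y_t)\|_2&\le\|e_t\|_2+M\|y_t-\bar y_t\|_2\le3Mc\rho_t,\\
\|w_t-w_{t-1}\|_2&\le\|d_t\|_2+\alpha\|e_{t-1}\|_2\le2Mc\,(m_t+\alpha\rho_{t-1})\le4Mc\,m_t.\qedhere
\end{align*}
\end{proof}

Next, we apply this lemma to each estimator of PMVR in turn.

\begin{lemma}\label{lem:grad}
$\nabla F$ is $L_F$-Lipschitz, and $\|v_t-\nabla F(x_t)\|_2\le C\rho_t$ for every $t$.
\end{lemma}
\begin{proof}
Each $f_i$ is $L$-regular. For fixed $U$, the $K$ factors of $g(U;\zeta)$ are independent, and each has $\|\cdot\|_2\le L_f+\sigma_J\le L$. Hence $\|g(U;\zeta)\|_2\le L^K$, which also bounds the standard deviation. Likewise, moving one block of $U$ by a distance $r$ changes $g(U;\zeta)$ by at most $L^{K-1}\LL_Jr\le L^Kr$ in $\|\cdot\|_2$. Moving the blocks one at a time and using Cauchy--Schwarz shows that $g$ is $\sqrt KL^K$-regular. By independence, its mean is $g(U)=\nabla f_1(u^0)\cdots\nabla f_K(u^{K-1})$.

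Let $F_0(x)=x$, $F_i=f_i\circ F_{i-1}$ and $Y=(F_0,\dots,F_{K-1})$. The chain rule says that $\nabla F=g\circ Y$. As $Y$ is $\sqrt KL^{K-1}$-Lipschitz, $\nabla F$ is $L_F$-Lipschitz.

The sequence $(x_t)$ $1$-tracks itself. The samples for $u_t^i$ are fresh, because $u_t^{i-1}$ involves only earlier iterations and lower levels. By Lemma~\ref{lem:track} and induction on $i$, $(u_t^i)$ $(4L)^i$-tracks $(F_i(x_t))$. Stacking these, $(U_t)$ $\sqrt K(4L)^{K-1}$-tracks $(Y(x_t))$. The samples for $v_t$ are fresh by Assumption~\ref{a:ind}. One more use of Lemma~\ref{lem:track} shows that $(v_t)$ tracks $(\nabla F(x_t))$ with constant $4\cdot\sqrt KL^K\cdot\sqrt K(4L)^{K-1}=C$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fw} and~\ref{thm:fwl}]
Let $z_t^\star$ attain the maximum in $\F(x_t)$. Since $\langle v_t,z_t-z_t^\star\rangle\le0$,
\[
\langle\nabla F(x_t),z_t-x_t\rangle=-\F(x_t)+\langle\nabla F(x_t),z_t-z_t^\star\rangle\le-\F(x_t)+D\|v_t-\nabla F(x_t)\| .
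\]
Smoothness gives $F(x_{t+1})\le F(x_t)+\eta\langle\nabla F(x_t),z_t-x_t\rangle+\eta^2L_FD^2/2$. We sum over $t$, take expectations and apply Lemma~\ref{lem:grad}:
\begin{equation}\label{descent}
\E[\F(x_\tau)]\le\frac{\E[F(x_1)]-F_\star}{\eta T}+\frac{\eta L_FD^2}2+\frac{CD}{T}\sum_{t=1}^T\rho_t .
\end{equation}
Because $\|x_t-x_{t-1}\|\le\eta D$ and $\sqrt{1-\alpha}\le1-\alpha/2$, unrolling~\eqref{rho} and taking square roots gives
\[
\rho_t\le\frac{(1-\alpha/2)^{t-1}}{\sqrt{B_0}}+\frac{\alpha+\eta D}{\sqrt{\alpha B_1}} .
\]
Summing the geometric series proves~\eqref{main}.

Now let $A=2+\Delta_F+L_FD^2/2+CD(3+D)$ and $\theta=\epsilon/A\le1/2$. For Theorem~\ref{thm:fw}, take $\eta=\alpha=\theta^2$ and $T=\lceil\theta^{-3}\rceil$. For Theorem~\ref{thm:fwl}, take $\eta=\alpha=\theta$, $B_1=\lceil\theta^{-1}\rceil$ and $T=\lceil\theta^{-2}\rceil$. In both cases the right side of~\eqref{main} is at most $A\theta=\epsilon$.
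\end{proof}

\section{Proof of Gradient Mapping (Theorem~\ref{thm:gm})}
Lemma~\ref{lem:grad} does not depend on how $z_t\in\X$ is computed from $(x_t,v_t)$, so it holds for PMVR-v2. Put $R=\frac1T\sum_{t=1}^T\rho_t^2$ and $Z=\E\|z_\tau-x_\tau\|^2\le D^2$. Lemma~\ref{lem:grad} and summation of~\eqref{rho} give
\begin{equation}\label{avg}
\E\|v_\tau-\nabla F(x_\tau)\|^2\le C^2R,\qquad
R\le\frac{\rho_1^2}{\alpha T}+\frac\alpha{B_1}+\frac{\eta^2Z}{\alpha B_1}.
\end{equation}
For the inner loop we use the classical rate \citep[Theorem~1]{Ja13}. For a convex $\beta$-smooth function on a compact convex set of diameter at most $D$, the error after $N\ge1$ Frank-Wolfe steps with step sizes $2/(n+1)$, $n=1,\dots,N$, is at most $2\beta D^2/(N+2)$.

\begin{lemma}\label{lem:prox}
If $\eta\le\beta/(2L_F)$, then for every $p\in\X$, PMVR-v2 satisfies
\[
\frac{F(x_{t+1})-F(x_t)}\eta\le\langle\nabla F(x_t),p-x_t\rangle+\frac{3\beta}4\|p-x_t\|^2-\frac\beta8\|z_t-x_t\|^2
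+\frac3\beta\|v_t-\nabla F(x_t)\|^2+\frac{2\beta D^2}N .
\]
\end{lemma}
\begin{proof}
Write $a=\|p-x_t\|$, $b=\|z_t-x_t\|$ and $\delta=\|v_t-\nabla F(x_t)\|$. By smoothness, the left side is at most $\langle\nabla F(x_t),z_t-x_t\rangle+\beta b^2/4$. Replacing $v_t$ by $\nabla F(x_t)$ in $q_t(z_t)\le q_t(p)+2\beta D^2/N$ gives
\[
\langle\nabla F(x_t),z_t-x_t\rangle\le\langle\nabla F(x_t),p-x_t\rangle+\tfrac\beta2(a^2-b^2)+\delta(a+b)+2\beta D^2/N .
\]
It remains to use $\delta a\le\beta a^2/4+\delta^2/\beta$ and $\delta b\le\beta b^2/8+2\delta^2/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gm}]
Take $p=\Pi_\X(x_t-\nabla F(x_t)/\beta)$. Optimality of the projection gives $\langle\nabla F(x_t),p-x_t\rangle\le-\beta\|p-x_t\|^2$. Thus the first two terms on the right in Lemma~\ref{lem:prox} sum to at most $-\G(x_t)/(4\beta)$. Averaging over $t$ and using~\eqref{avg},
\[
\E[\G(x_\tau)]\le\frac{4\beta\Delta_F}{\eta T}+\frac{8\beta^2D^2}N+12C^2\Big(\frac1{\alpha TB_0}+\frac\alpha{B_1}\Big)
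+\Big(\frac{12C^2\eta^2}{\alpha B_1}-\frac{\beta^2}2\Big)Z .
\]
Let $\eta_0=\min\{1,\beta/(5C)\}$ and $0<\theta\le1/4$. Put $N=\lceil\theta^{-1}\rceil$ and $B_0=\lceil\theta^{-1/2}\rceil$, and choose
\[
(B_1,\alpha,\eta,T)=\big(1,\ \theta,\ \eta_0\sqrt\theta,\ \lceil\theta^{-3/2}\rceil\big)
\quad\text{or}\quad\big(B_0,\ \sqrt\theta,\ \eta_0,\ \lceil\theta^{-1}\rceil\big).
\]
In both cases $\eta\le\beta/(2L_F)$, the coefficient of $Z$ is negative, and the remaining terms are $O(\theta)$. Take $\theta$ to be a small enough multiple of $\epsilon$.
\end{proof}

\section{Proof of Optimal Gap (Theorems~\ref{thm:cvx} and~\ref{thm:sc})}
Let $R_0=1/B_0$. In stage $s$, start the recursion~\eqref{rho} from $\rho_1^2=R_{s-1}$, and let $R_s$ be the resulting value of $R$.

The proof of Lemma~\ref{lem:track} uses the initialization only through the bound $\|e_1\|_2\le2Mc\rho_1$. By~\eqref{err}, each estimator leaves stage $s$ with $\|e_\tau\|_2\le2Mc\sqrt{R_s}$, which is exactly this bound for stage $s+1$. Hence Lemma~\ref{lem:grad} holds in every stage with the same $C$, and~\eqref{avg} gives
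\begin{equation}\label{stage}
R_s\le R_{s-1}/8+(1+D^2)\,\alpha_s/B_1^s .
\end{equation}
Write $H_s=\E[F(x^s)]-F_\star$, with $H_0\le\Delta_F$ the gap of the starting point. For both theorems it suffices to show that $H_s=O(\epsilon_s)$.

\subsection{Convex}
In both settings $\alpha_s/B_1^s=\epsilon_s^2$, and $R_0\le1$. Induction with~\eqref{stage} gives $R_s\le2(1+D^2)\epsilon_s^2$. Convexity implies $F(x)-F_\star\le\F(x)$, so~\eqref{descent} and Cauchy--Schwarz yield
\[
H_s\le H_{s-1}/8+\epsilon_sL_FD^2/2+CD\sqrt{R_s}=H_{s-1}/8+O(\epsilon_s).
\]
Since $\epsilon_{s-1}=2\epsilon_s$, it follows that $H_s=O(\epsilon_s)$. \qed

\subsection{Strongly Convex}
We may suppose that $\X$ has more than one point, so that $\lambda\le L_F$. Then $\eta_s=\alpha_s\le\kappa=\beta/(2L_F)\le1/4$. In both settings $\alpha_s/B_1^s=\kappa\epsilon_s$, and $R_0\le\kappa$. Induction with~\eqref{stage} gives $R_s\le2(1+D^2)\kappa\epsilon_s$.

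Apply Lemma~\ref{lem:prox} with $p$ the minimizer of $F$ on $\X$. As $3\beta/4\le\lambda/2$, strong convexity bounds the first two terms on the right by $F_\star-F(x_t)$. Averaging over the stage,
\[
H_s\le H_{s-1}/8+6C^2R_s/\lambda+\lambda D^2/N=H_{s-1}/8+O(\epsilon_s),
\]
with a constant independent of $\lambda$. Again $H_s=O(\epsilon_s)$. \qed

\section{Proof of the Counterexample (Proposition~\ref{prop})}
Let $\X=[-1,1]$, and let $\xi$ be uniform on $\{-1,1\}$. Let $\psi$ be smooth and compactly supported, with $\psi(x)=x+1$ near $\X$. Define
\[
f_1(x;\xi)=x+\xi\psi(x),\qquad \nabla f_1(x;\xi)=1+\xi\psi'(x).
\]
Let $f_2$ be noiseless, with $f_2(0)=0$ and $f_2'(u)=\max\{-4,\min\{u,4\}\}$. Assumptions~\ref{a:first}--\ref{a:last} hold. On $\X$ we have $F(x)=x^2/2$ and $\F(x)=x^2+|x|\ge|x|$. Write $u_t=u_t^1$, and let $\bar\xi_t$ be the mean of the batch at step $t$.

First consider an auxiliary run that uses the same samples but $f_2'(u)=u$ for all $u$. For $t\ge2$, the shared-sample updates give
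\[
v_t-(1-\alpha)v_{t-1}=(1+\bar\xi_t)\big(u_t-(1-\alpha)u_{t-1}\big)=h(x_t;\bar\xi_t)-(1-\alpha)h(x_{t-1};\bar\xi_t),
\]
where $h(x;\bar\xi)=(1+\bar\xi)(x+\bar\xi(x+1))$. Thus $(v_t)$ follows the recursion~\eqref{storm} for $h$ along $(x_t)$, with the single fresh sample $\bar\xi_t$. The mean of $h$ is $x+(x+1)/B_1$. This is the derivative of
\[
\tilde F(x)=\tfrac12(1+1/B_1)(x-\tilde x)^2,\qquad \tilde x=-1/(B_1+1).
\]
The map $h$ is $9$-regular on $\X$, and $|v_1-\tilde F'(x_1)|\le9$ for any $B_0$. So Lemma~\ref{lem:track} applies with both batch sizes in~\eqref{rho} set to $1$, and gives $\|v_t-\tilde F'(x_t)\|_2\le36\rho_t$. The proof of Theorem~\ref{thm:fw}, applied to $\tilde F$, now shows that the expected Frank-Wolfe gap of $\tilde F$ at $x_\tau$ is $O(\epsilon)$. At any $x\in\X$, that gap is at least $\tilde F'(x)(x-\tilde x)\ge(x-\tilde x)^2$. Hence $\E|x_\tau|\to1/(B_1+1)$ in the auxiliary run.

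The actual run coincides with the auxiliary run whenever the latter has $|u_t|\le4$ for all $t\le T$. Unrolling the update for $u_t$ gives
\[
u_t=x_t+(1-\alpha)^{t-1}\bar\xi_1\psi(x_1)+\sum_{k=2}^t(1-\alpha)^{t-k}n_k,\qquad
n_k=\bar\xi_k\big(x_k-x_{k-1}+\alpha(x_{k-1}+1)\big).
\]
The first two terms together have absolute value at most $3$. The $n_k$ are martingale differences with $|n_k|\le2(\alpha+\eta)$. By the Azuma--Hoeffding inequality, a sum of martingale differences bounded by constants $c_k$ exceeds $1$ in absolute value with probability at most $2\exp(-1/(2\sum_kc_k^2))$. A union bound over $t$ shows that the two runs differ with probability at most
\[
2T\exp\Big(-\frac{\alpha}{8(\alpha+\eta)^2}\Big)=O(\epsilon^{-3})\exp\big(-\Omega(\epsilon^{-2})\big)\to0 .
\]
Since $|x_\tau|\le1$, we have $\E|x_\tau|\to1/(B_1+1)$ in the actual run as well. The claim follows from $\F(x)\ge|x|$. \qed

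\end{document}
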